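# The Price of Sharing Gradients When Learning the Best Regularizer

Claude

*Autonomous unpublished manuscript*

## Abstract

Master algorithms for online convex optimization often save oracle calls by computing one gradient per round and passing it to all $K$ of their optimizers. This preserves worst-case regret bounds. We ask whether a master can also match the loss that the best optimizer would have incurred on its own, and we determine the answer for lazy Online Mirror Descent. With $KT$ oracle calls in $T$ rounds, the excess loss is $O(\sqrt{T\ln K})$. For any fixed $\alpha>0$ and any budget between $T$ and $(1-\alpha)KT$ calls, we prove that the minimax excess is $\Theta(T^{3/4})$ for Lipschitz losses and $\Theta(\min\{\beta^{1/3}T^{2/3},T^{3/4}\})$ for $\beta$-smooth losses with $\beta\ge1$. Thus $K-1$ gradients per round are no better than one. The lower bound holds for every fixed family satisfying mild assumptions, including quadratic and entropic regularization with three experts. For agile optimizers with quadratic regularizers, in contrast, one call per round gives excess $O(\sqrt{KT})$.

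## 1 Introduction

The performance of an algorithm for Online Convex Optimization (OCO) depends on its regularizer, and the right regularizer is rarely known in advance. A common remedy is to combine several optimizers under a master algorithm.

**OCO Setting.** In round $t=1,\dots,T$, the learner plays a point $w_t$ of a convex set $\mathcal D\subset\mathbb R^d$ and pays $f_t(w_t)$, where $f_t$ is convex. It then learns about $f_t$ through a first-order oracle.

Masoudian et al. [1] set out to perform as well as the best of $K$ gradient-based optimizers, with lazy Online Mirror Descent (OMD) as their main application. Their masters make one oracle call per round and give every optimizer the surrogate loss $\langle\nabla f_t(w_t),\cdot\rangle$. The resulting guarantee refers to the optimizers *as run on these surrogates*. An optimizer running alone would see the gradients at its own iterates and follow a different path. Its loss on that path can be far below what its worst-case bound predicts.

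We determine how closely any master can approach this standalone performance. An excess of order $\sqrt T$ is attainable by simulating all $K$ optimizers. Once the master saves a constant fraction of the oracle calls, the optimal excess becomes $T^{3/4}$, or $T^{2/3}$ for smooth losses. Saving further calls, down to one per round, costs only a constant factor.

### 1.1 Related Works

Sharing one gradient through surrogate losses is also the basis of MetaGrad [2] and of the efficient version of Ader [3]. Masters whose experts run on the original losses, such as [4], allow several queries per round. Gupta, Moondra and Singh [5] use Hedge to compete with a portfolio of mirror maps at an additive cost of $O(\sqrt{T\ln K})$. In bandit problems, the difference between running alone and running under a master is the subject of [6].

An OMD trajectory has length $O(\sqrt T)$, so Zinkevich's dynamic regret bound [7] already gives excess $O(T^{3/4})$ with one call per round. The matching lower bound for dynamic regret [3] does not apply here. Its comparator sees the future, whereas ours is one of $K$ known online algorithms. To our knowledge, no lower bound above $\sqrt T$ was known for our problem.

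Vansover-Hager et al. [8] show that mirror descent with a non-quadratic regularizer can amplify perturbations exponentially. We need amplification for a prescribed regularizer, quadratic ones included, and at almost no loss to the optimizer. We obtain it by steering the optimizer around closed loops. Loops are used for a different lower bound in [9].

Several of our tools are classical. The nested intervals in the lower bound form a topological horseshoe [10]. The classification of regularizers contains a version of the Maschke–Pick–Berwald theorem [11], which we reprove. The upper bound combines chaining of experts [12, 13] with the idea of measuring a comparator's deviation from a dynamical model [14].

## 2 Preliminaries

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm, $D$ for the diameter of $\mathcal D$, and $\nabla_t=\nabla f_t(w_t)$. For a unit vector $u$, let $P_u=I-uu^\top$. The adjugate of a matrix $A$ is $\operatorname{adj}A$.

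The class $\mathcal F_\beta$ consists of the convex 1-Lipschitz functions on $\mathbb R^d$ with $\beta$-Lipschitz gradient. The class $\mathcal F_\infty$ consists of all convex 1-Lipschitz functions, each with a fixed selection $\nabla f$ of subgradients. Throughout, $\eta=T^{-1/2}$.

### 2.2 Problem Statement

We are given $K$ optimizers. Let $x_t^i$ be the iterate of optimizer $i$ when it runs alone on $f_1,\dots,f_T$.

A *master with budget $Q$* is a randomized algorithm that knows $T$ and the optimizers and has unlimited computation. In round $t$ it plays $w_t\in\mathcal D$. It may then call the oracle for $(f_t(y),\nabla f_t(y))$ at adaptively chosen points $y\in\mathbb R^d$. It makes at most $Q$ calls in total, distributed over the rounds as it likes. The *minimax excess* is
$$
\mathcal V_T(Q,\beta)=\inf_{\text{masters}}\ \sup_{f_1,\dots,f_T\in\mathcal F_\beta}\left\{\mathbb E\sum_{t=1}^T f_t(w_t)-\min_{i\le K}\sum_{t=1}^T f_t(x_t^i)\right\}.
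$$
The adversary is oblivious.

### 2.3 Expert Advice

**Theorem 2.1** ([15, Theorem 2.2]). *Suppose that in each round the losses of $N$ experts lie in an interval of length $\Delta$. On every such sequence, the cumulative weighted-average loss of suitably tuned Hedge exceeds the loss of the best expert by at most $\Delta\sqrt{T\ln N/2}$.*

Simulating all optimizers and playing the Hedge average of their iterates gives the following baseline.

**Corollary 2.2.** $\mathcal V_T(KT,\beta)\le D\sqrt{T\ln K/2}$.

### 2.4 Online Mirror Descent

For a continuous, strongly convex regularizer $\varphi$ on $\mathcal D$, put
$$
\Phi(\theta)=\max_{x\in\mathcal D}\{\langle\theta,x\rangle-\varphi(x)\},\qquad M=\nabla\Phi .
$$
Then $M(\theta)$ is the maximizer, and $M$ is Lipschitz. We write $L$ for a Lipschitz constant that is valid for the whole family.

**Definition 2.3.** *Lazy OMD* starts from the dual state $\theta_1=0$ and iterates
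$$
x_t=M(\theta_t),\qquad \theta_{t+1}=\theta_t-\eta\nabla f_t(x_t).
$$
For a quadratic $\varphi$ with Hessian $H$, *agile OMD* iterates $x_{t+1}=\Pi^H(x_t-\eta H^{-1}\nabla f_t(x_t))$, where $\Pi^H$ is the projection onto $\mathcal D$ in the norm $|x|_H=(x^\top Hx)^{1/2}$.

A constant factor in the step size, or a different initial dual state, can be absorbed into $\varphi$. Optimizers are lazy unless stated otherwise.

## 3 Proposed Methods

We first construct an adversary and then a master that matches it. Proofs are in Appendix B.

### 3.1 Assumptions

1. The domain $\mathcal D\subset\mathbb R^d$ is compact and convex with nonempty interior, and $d\ge2$. The points near which $\partial\mathcal D$ is a $C^2$ hypersurface are dense in $\partial\mathcal D$. Balls and polytopes qualify. A simplex is regarded as a subset of its affine hull.
2. Each $\varphi_i$ is continuous and strongly convex on $\mathcal D$, is $C^\infty$ in the interior, and is not hemispherical. We call $\varphi$ *hemispherical* if $\mathcal D$ is an ellipsoid $\{h\ge0\}$, with $h$ a quadratic polynomial, and $\varphi+\sqrt h$ is affine. On all other domains this last condition excludes nothing.
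3. For some $\theta^*$, the points $M_1(\theta^*),\dots,M_K(\theta^*)$ are pairwise distinct.

The domain and the family are fixed as $T$ grows, and constants may depend on them.

### 3.2 Adversary Framework

Consider one regularizer, with map $M$. The adversary will keep all positions that the optimizer might occupy close to a line, using losses that penalize the distance to that line. Moving the line slowly drags these positions along at little cost.

**Definition 3.1.** A *frame* $(z,u)$ consists of a dual point $z$ and a unit vector $u$, where $u$ and $-u$ are identified. It represents the line $M(z)+\mathbb Ru$. If $M$ is $C^1$ near $z$, let
$$
q_z(u)=u^\top\operatorname{adj}(\nabla M(z))\,u .
$$
This is the determinant of the quadratic form $\nabla M(z)$ restricted to $u^\perp$. There are two kinds of moves.

* A *slide* goes from $(z,u)$ to $(z',u)$, where $z'-z\perp u$. It requires that for some $\mu>0$, on some neighborhood of the segment $[z,z']$,
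$$
\langle\theta-\theta',M(\theta)-M(\theta')\rangle\ge\mu|\theta-\theta'|^2\quad\text{whenever }\theta-\theta'\perp u. \tag{3.1}
$$
Its multiplier is $1$.
* A *turn* goes from $(z,u)$ to $(z,u')$, where $u'=u$ is allowed. It requires that $M$ is $C^1$ near $z$ and that $q_z(u),q_z(u')>0$. Its multiplier is $\sqrt{q_z(u')/q_z(u)}$.

A *route* is a finite sequence of consecutive moves. Its multiplier is the product of theirs.

The multiplier is the factor by which the route stretches small perturbations of the optimizer.

**Proposition 3.2.** *Let $\Gamma$ be a route from $(z,u)$ to $(z',u')$ that ends with a turn and has multiplier $\Lambda$. Put $b'=\operatorname{adj}(\nabla M(z'))u'/q_{z'}(u')$. There is $C_\Gamma\ge1$, and for every $\epsilon>0$ there is $\rho>0$, with the following property.*

*Let $N$ be a positive integer, and suppose that $\kappa=\beta\eta$ and $\omega=1/(\kappa N)$ are at most $\rho$. Then there is a list of nonnegative losses in $\mathcal F_\beta$, with $N$ losses per move, that acts as follows. Start lazy OMD at any dual state $z+\delta$ with*
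$$
|\delta|\le\rho,\qquad |r|+C_\Gamma\omega\le1/\beta,\qquad\text{where } r=P_u(M(z+\delta)-M(z)).
$$
*Let $z'+\delta'$ be its final dual state. Then:*

*(a) $|\delta'\mp\Lambda\langle u,\delta\rangle b'|\le\epsilon|\delta|$, where the sign does not depend on $\delta$;*

*(b) $|P_{u'}(M(z'+\delta')-M(z'))|\le C_\Gamma\omega$;*

*(c) the optimizer's total loss is at most $C_\Gamma(|r|^2+\omega)/\eta$.*

Let $\Omega=\nabla\varphi(\operatorname{int}\mathcal D)$. This set is open, and on it $M=(\nabla\varphi)^{-1}$ is smooth with positive definite derivative.

**Lemma 3.3 (Main Lemma).** *Under Assumptions 1 and 2, every regularizer has a closed route, based at a frame $(z,u)$ with $z\in\Omega$, whose multiplier is at least $3$.*

**Framework Overview.** The adversary hides a real number $\xi$ in a gradient that the master fails to request. Repeated stretching converts successive digits of $\xi$ into macroscopic positions of the optimizer. The number is chosen so that these positions predict future coin tosses.

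> **Framework 1: The adversary**
>
> 1. Use linear losses to bring all dual states to $\theta^*$.
> 2. Repeat a negligible convex loss. In one round, add to it a bump with slope proportional to $\xi$ near one optimizer.
> 3. Repeat the closed route until that optimizer's possible positions fill a segment of constant length.
> 4. In each of $\Theta(T/n^2)$ epochs:
>    * *Bet.* Play randomly signed linear losses along the segment, with a penalty for moving too far along it, until the signs sum to $\pm n$.
>    * *Return.* Move the winning part of the segment back to the center.
>    * *Stretch.* Repeat the closed route until this part has full length.

With $N=n^2$, the optimizer gains $\Theta(n)$ in a bet and pays $O(T/(\beta n^2))+o(n)$ for the routes of an epoch. Taking $n\asymp(T/\beta)^{1/3}$ gives a total gain of order $T/n$.

**Theorem 3.4.** *Under Assumptions 1–3, for every $\alpha\in(0,1)$ there are $c>0$ and $T_0$ such that, for all $T\ge T_0$ and $\beta\in[1,\infty]$,*
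$$
\mathcal V_T\big((1-\alpha)KT,\beta\big)\ge c\min\{\beta^{1/3}T^{2/3},\,T^{3/4}\}.
$$

**Remark 3.5.** The whole excess is caused by one missed gradient. The proof remains valid if every later loss is revealed to the master in full at the end of its round.

### 3.3 A Matching Master

Let $S_t=\sum_{s<t}\nabla_s$. On the surrogates of [1], optimizer $i$ proposes $M_i(-\eta S_t)$. Its standalone iterate is $M_i(\zeta_t-\eta S_t)$ for an unknown correction path $\zeta$. Our master treats each possible correction as an expert. Fast corrections are more expensive to learn. However, they arise only when gradients disagree, and then the curvature of the loss compensates the master.

**Theorem 3.6.** *There is a deterministic master that observes only $\nabla_t$ in round $t$ and, for all $\beta\in[1,\infty]$ simultaneously, has excess at most $C\min\{\beta^{1/3}T^{2/3},T^{3/4}\}$ on every sequence in $\mathcal F_\beta$.*

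### 3.4 Learning the Best Regularizer

Theorems 3.4 and 3.6 together give our main result.

**Corollary 3.7.** *Under Assumptions 1–3, for fixed $\alpha>0$ and uniformly over $T\le Q\le(1-\alpha)KT$ and $\beta\in[1,\infty]$,*
$$
\mathcal V_T(Q,\beta)=\Theta\big(\min\{\beta^{1/3}T^{2/3},\,T^{3/4}\}\big).
$$

Appendix C verifies the assumptions for the quadratic, entropic and hypentropy regularizers considered in [1]. That paper prefers lazy OMD because its iterates have a closed form. For quadratic regularizers, the agile version is much easier to compete with.

**Proposition 3.8.** *For $K$ agile optimizers with quadratic regularizers whose Hessians satisfy $\|H_i^{-1}\|\le L$,*
$$
\mathcal V_T(T,\infty)\le 8L\sqrt{KT}+D\sqrt{2T\ln K}.
$$

## 4 Discussion and Future Work

The surrogate guarantee of [1] cannot be strengthened to a $\sqrt T$ guarantee against standalone runs, even with $K-1$ calls per round. Corollary 3.7 gives the best rate that can replace it.

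Our rates are tight in $T$ and $\beta$ for each fixed family. We have not optimized their dependence on $K$, $d$ or $\alpha$. The lower bound uses exact real arithmetic, as is usual in the oracle model, and a finite-precision version is open. The master of Theorem 3.6 is not computationally efficient. We also leave open the rate for hemispherical regularizers.

## A Background

**Smooth convex functions.** Every $f\in\mathcal F_\beta$ satisfies [16, Theorem 2.1.5]
$$
f(w)-f(x)\le\langle\nabla f(w),w-x\rangle-\frac{|\nabla f(w)-\nabla f(x)|^2}{2\beta}. \tag{A.1}
$$
For $\beta=\infty$ the last term is zero.

**Huber function.** Let $\psi(s)=\beta s^2/2$ for $0\le s\le1/\beta$, and $\psi(s)=s-1/(2\beta)$ for larger $s$. Composing $\psi$ with the distance to a closed convex set gives a nonnegative member of $\mathcal F_\beta$. For $0\le m\le1$ we have $\psi(s)-ms\ge-m^2/(2\beta)$.

**Entropy of Sobolev balls.** By [17], the absolutely continuous functions $h:[0,1]\to\mathbb R$ with $h(0)=0$ and $\int(h')^2\le1$ have, for $\epsilon\le1$, an $\epsilon$-net of size $e^{C/\epsilon}$ in the supremum norm. Define
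$$
\mathcal P_R=\Big\{\zeta\in(\mathbb R^d)^T:\ \zeta_1=0,\ \ T\sum_{t<T}|\zeta_{t+1}-\zeta_t|^2\le R^2\Big\}.
$$
Interpolate linearly and treat each coordinate separately. It follows that for $\epsilon\le R$, the set $\mathcal P_R$ contains an $\epsilon$-net of size at most $e^{C_dR/\epsilon}$ for the distance $\max_t|\zeta_t-\zeta'_t|$.

## B Analysis

### B.1 Auxiliary Lemma

**Lemma B.1.** *Let $Z_1,Z_2,\dots$ be independent uniform signs with partial sums $Y_k$. Let $\tau$ be the first time that $|Y_k|=n$, and let $\sigma=Y_\tau/n$.*

*(a) $\mathbb E\tau=n^2$ and $\mathbb E e^{\tau/(8n^2)}\le2$.*

*(b) On $\{k<\tau\}$ we have $\mathbb E[Z_{k+1}\mid\sigma,Z_1,\dots,Z_k]=\sigma m_k$, where $m_k=1/(n+\sigma Y_k)\in(0,1]$. Moreover, $\mathbb E\sum_{k<\tau}m_k=n$ and $\mathbb E\sum_{k<\tau}m_k^2\le2\ln2$.*

*Proof.* From position $y$, the expected exit time is $n^2-y^2$. Markov's inequality and the Markov property give $\Pr(\tau>2jn^2)\le2^{-j}$. Hence $\mathbb Ee^{\tau/(8n^2)}\le\sum_{j\ge1}2^{-j}e^{j/4}\le2$.

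From position $y$, the walk exits at $\pm n$ with probability $(n\pm y)/(2n)$. Bayes' rule gives the conditional mean. Therefore $\mathbb E\sum m_k=\mathbb E\,\sigma Y_\tau=n$.

Given $\sigma$ and the past, the process $\ln(n+\sigma Y_k)$ has expected increment
$$
\tfrac{1+m_k}2\ln(1+m_k)+\tfrac{1-m_k}2\ln(1-m_k)\ge m_k^2/2 .
$$
Its total increase is $\ln2$, which proves the last claim. ∎

### B.2 Proof of Proposition 3.2

Constants $c,C$ depend only on $M$ and $\Gamma$.

**The losses.** Divide each move into $N$ steps, obtaining frames $(z_k,u_k)$. In a slide, interpolate $z$ linearly.

In a turn from $u$ to $u'$ at $z$, choose the sign of $u'$ so that $u^\top\operatorname{adj}(\nabla M(z))u'\ge0$. Let $u_k$ be the normalization of $(1-k/N)u+(k/N)u'$. The adjugate is positive semidefinite, so $q_z$ is bounded away from zero on this arc. By continuity of $\nabla M$, inequality (3.1) holds near $z$ for all the $u_k$.

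Thus (3.1) holds, with one $\mu$, in a ball of fixed radius around every frame of the route. Consecutive frames differ by $O(1/N)$. With $P_k=P_{u_k}$, define
$$
f_k(x)=\psi\Big(\big|P_k(x-M(z_k))-(z_{k+1}-z_k)/\kappa\big|\Big).
$$
Since $z_{k+1}-z_k\perp u_k$, the argument of $\psi$ is the distance from $x$ to a line. Hence $0\le f_k\in\mathcal F_\beta$.

Write the dual state as $z_k+\delta_k$. As long as the argument of $\psi$ is at most $1/\beta$, the OMD update is
$$
\delta_{k+1}=\delta_k-\kappa r_k,\qquad r_k=P_k\big(M(z_k+\delta_k)-M(z_k)\big). \tag{B.1}
$$
We analyze (B.1) and verify the proviso in Step 2. Put $a_k=\langle u_k,\delta_k\rangle$.

Assume $\kappa\le\mu/L^2$ and set $c=\mu/2$. Suppose that $\theta,\theta'$ are near $z_k$ and $\theta-\theta'=\lambda v$, with $v\perp u_k$ and $\lambda>0$. Expanding the square and using (3.1) gives
$$
\big|v-\tfrac\kappa\lambda P_k(M(\theta)-M(\theta'))\big|\le(1-2\kappa\mu+\kappa^2L^2)^{1/2}|v|\le(1-c\kappa)|v|. \tag{B.2}
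$$

**Step 1: the perturbation stays small.** Apply (B.2) to $z_k+\delta_k$ and $z_k+a_ku_k$, with $\lambda=1$. This gives
$$
|P_k\delta_{k+1}|\le(1-c\kappa)|P_k\delta_k|+\kappa L|a_k|.
$$
Also $\langle u_k,\delta_{k+1}\rangle=a_k$. The update therefore does not increase the norm $\max\{|\langle u_k,\cdot\rangle|,(c/L)|P_k\cdot|\}$. Replacing $u_k$ by $u_{k+1}$ changes this norm by a factor of at most $1+C/N$.

There are $O(N)$ steps, so $|\delta_k|\le C|\delta|$ throughout. For small $\rho$, induction shows that all points to which we apply (B.2) lie in the required balls.

**Step 2: the iterate stays near the line.** Apply (B.2) to $z_k+\delta_k$ and $z_k+\delta_{k+1}$, with $v=r_k$ and $\lambda=\kappa$. Then pass to the next frame. We obtain
$$
|r_{k+1}|\le(1-c\kappa)|r_k|+C/N. \tag{B.3}
$$
Thus $|r_k|$ and the argument of $\psi$ are both at most $(1-c\kappa)^k|r|+C\omega$. For large enough $C_\Gamma$ this is at most $1/\beta$, which justifies (B.1).

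Part (b) follows from $(1-c\kappa)^N\le\omega/c$ and $|r|\le D$. The total loss is at most
$$
C\beta\big(|r|^2/\kappa+N\omega^2\big)=C(|r|^2+\omega)/\eta,
$$
which proves (c).

**Step 3: the multiplier.** A slide leaves $a_k$ unchanged. Consider a turn at a point $\bar z$, and number its frames $0,\dots,N$. Only the projection changes between steps, so the term $C/N$ in (B.3) improves to $C|\delta|/N$. Since also $|r_0|\le C|\delta|$,
$$
|r_N|+\frac1N\sum_{k<N}|r_k|\le C\omega|\delta|. \tag{B.4}
$$

Let $A=\nabla M(\bar z)$, $q_k=q_{\bar z}(u_k)$ and $b_k=\operatorname{adj}(A)u_k/q_k$. Then $\langle u_k,b_k\rangle=1$ and $P_kAb_k=0$. The vector $e_k=\delta_k-a_kb_k$ is orthogonal to $u_k$, so
$$
\mu|e_k|\le|P_kAe_k|=|P_kA\delta_k|\le|r_k|+o(|\delta|). \tag{B.5}
$$
The term $o(|\delta|)$ comes from differentiability at $\bar z$ and is uniform in $k$, $N$ and $\kappa$. Next,
$$
a_{k+1}=a_k\langle u_{k+1},b_k\rangle+\langle u_{k+1}-u_k,e_k-\kappa r_k\rangle,
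$$
and
$$
\langle u_{k+1},b_k\rangle=\frac{q_k+q_{k+1}+O(N^{-2})}{2q_k}=\sqrt{q_{k+1}/q_k}+O(N^{-2}).
$$
By (B.4) and (B.5), the quantity $a_k/\sqrt{q_k}$ changes by at most $C\omega|\delta|+o(|\delta|)$ during the entire turn. The same bound holds for $|e_N|$.

Composing the finitely many moves, the last of which is a turn, gives
$$
\delta'=\pm\Lambda\langle u,\delta\rangle b'+O(\omega|\delta|)+o(|\delta|).
$$
Part (a) follows for small $\rho$. ∎

### B.3 Proof of Lemma 3.3

Reversing a route inverts its multiplier, and repeating a closed route takes powers of it. So it suffices to find a closed route based in $\Omega$ with multiplier different from $1$. Suppose there is none.

Consider a closed polygon with vertices $z_j$, and unit vectors $u_j\perp z_{j+1}-z_j$. Sliding along its edges and turning at its vertices, when these moves are allowed, gives
$$
\Lambda^2=\prod_j\frac{q_{z_j}(u_j)}{q_{z_{j+1}}(u_j)}. \tag{B.6}
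$$
This product, and whether the moves are allowed, are invariant under linear changes of coordinates. Here $u$ transforms as a primal direction and $z$ as a dual vector.

**Step 1: the third derivative.** Fix an interior point $x$, and put $H=\nabla^2\varphi(x)$ and $\mathsf T=\nabla^3\varphi(x)$. For small $\epsilon$, all moves on the polygon $z_j=\nabla\varphi(x)+\epsilon\zeta_j$ are allowed.

On $\Omega$ we have $q_z(u)=\det(\nabla M(z))\,u^\top\nabla^2\varphi(M(z))u$, and the determinants cancel in (B.6). Differentiating $\ln\Lambda^2=0$ at $\epsilon=0$, with $v_j=H^{-1}(\zeta_{j+1}-\zeta_j)$, gives
$$
\sum_j\frac{\mathsf T(u_j,u_j,v_j)}{H(u_j,u_j)}=0\qquad\text{whenever }\sum_jv_j=0\text{ and }H(u_j,v_j)=0 .
$$
Polygons with two vertices show that $\lambda(v)=\mathsf T(u,u,v)/H(u,u)$ does not depend on the choice of $u\neq0$ with $H(u,v)=0$. The function $\lambda$ is homogeneous, and triangles show that it is additive. So $\lambda$ is linear.

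The symmetric tensor
$$
\mathsf T'_{ijk}=\mathsf T_{ijk}-\lambda_iH_{jk}-\lambda_jH_{ik}-\lambda_kH_{ij}
$$
satisfies $\mathsf T'(u,u,v)=0$ whenever $H(u,v)=0$. Hence $\mathsf T'(u,u,u)$ is constant on the connected set $\{H(u,u)=1\}$. It is also odd, so $\mathsf T'=0$.

Contracting with $H^{-1}$ gives $(d+2)\lambda=\nabla\ln\det\nabla^2\varphi$. Put $W=(\det\nabla^2\varphi)^{-1/(d+2)}>0$. With subscripts now denoting partial derivatives, we have shown that
$$
W\varphi_{ijk}+W_i\varphi_{jk}+W_j\varphi_{ik}+W_k\varphi_{ij}=0\quad\text{on }\operatorname{int}\mathcal D. \tag{B.7}
$$

**Step 2: the graph of $\varphi$ lies in a quadric.** Differentiate (B.7) in $x_l$, exchange $k$ and $l$, and subtract. This gives
$$
W_{il}\varphi_{jk}+W_{jl}\varphi_{ik}=W_{ik}\varphi_{jl}+W_{jk}\varphi_{il}.
$$
Contracting $j,k$ with the inverse Hessian yields $\nabla^2W=c\,\nabla^2\varphi$ for a smooth scalar function $c$. Symmetry of third derivatives gives $c_k\varphi_{ij}=c_j\varphi_{ik}$. Contracting again gives $(d-1)\nabla c=0$.

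Thus $W=c\varphi+a$, with $c$ constant and $a$ affine. Equation (B.7) now says that
$$
c\varphi^2/2+a\varphi=\pi \tag{B.8}
$$
for a polynomial $\pi$ of degree at most two. Both $W$ and (B.8) extend continuously to $\mathcal D$.

**Step 3: extension across the boundary.** Suppose that $W$ vanishes on all of $\partial\mathcal D$. Then $c<0$, since otherwise $W$ would be convex and could not be positive inside. The polynomial $h=(2c\pi+a^2)/c^2$ equals $W^2/c^2$ on $\mathcal D$, so it is positive inside and zero on the boundary.

Restricting $h$ to chords through an interior point shows that its Hessian is negative definite and that $\mathcal D=\{h\ge0\}$. Then $\varphi=-\sqrt h-a/c$ is hemispherical, contrary to Assumption 2.

By Assumption 1, therefore, $W(p)\ne0$ at some point $p$ near which the boundary is $C^2$. The derivative of the left side of (B.8) with respect to $\varphi$ is $W$. By the implicit function theorem, $\varphi$ extends smoothly to a neighborhood of $p$. Its Hessian at $p$ is positive definite by continuity.

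**Step 4: a triangle across the boundary.** Near $p$, write $\mathcal D=\{G\le0\}$ with $G\in C^2$. Choose coordinates and scale $G$ so that $\nabla^2\varphi(p)=I$ and $\nabla G(p)=\mathbf e_1$. Let $\theta^\circ=\nabla\varphi(p)$.

Define two $C^1$ maps near $\theta^\circ$. Let $M^{\rm in}=(\nabla\varphi)^{-1}$. Let $M^{\rm bd}(\theta)$ be the $x$-component of the solution near $(p,0)$ of
$$
\nabla\varphi(x)+\nu\nabla G(x)=\theta,\qquad G(x)=0 .
$$
Their derivatives at $\theta^\circ$ are $I$ and $I-\mathbf e_1\mathbf e_1^\top$. By the KKT conditions, $M=M^{\rm in}$ where $G(M^{\rm in}(\theta))\le0$, and $M=M^{\rm bd}$ elsewhere near $\theta^\circ$.

Along any segment near $\theta^\circ$, the derivative of the Lipschitz map $M$ agrees almost everywhere with that of one of these two maps. Hence (3.1) holds near $\theta^\circ$ for each $u$ with $\langle u,\mathbf e_1\rangle\ne0$.

Take $z_j=\theta^\circ+\epsilon\zeta_j$, where, in the plane of the first two coordinates,
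$$
\zeta_0=(-1,-2),\quad\zeta_1=(1,0),\quad\zeta_2=(-1,4),
$$
$$
u_0=(1,-1)/\sqrt2,\quad u_1=(2,1)/\sqrt5,\quad u_2=(1,0).
$$
Each $u_j$ is orthogonal to its edge and has a nonzero first coordinate. For small $\epsilon$ we have $z_0,z_2\in\Omega$, while $M=M^{\rm bd}$ near $z_1$.

As $\epsilon\to0$, we get $q_{z_0}(u)\to1$, $q_{z_2}(u)\to1$ and $q_{z_1}(u)\to\langle u,\mathbf e_1\rangle^2$. All moves are therefore allowed, and (B.6) gives
$$
\Lambda^2\to\frac{4/5}{1/2}=\frac85 .
$$
This contradicts our supposition. ∎

### B.4 Proof of Theorem 3.4

The classes $\mathcal F_\beta$ increase with $\beta$. It therefore suffices to treat $1\le\beta\le c_0T^{1/4}$, for a constant $c_0\le1$ chosen below. All statements for large $T$ are uniform in this range. Fix a master.

**Step 1: a missed gradient.** Choose disjoint closed balls $U_j$ of positive radius centered at the points $M_j(\theta^*)$. Let $g(x)=\sqrt{1+|x|^2}$.

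The *null sequence* starts with $O(\sqrt T)$ linear losses that bring all dual states to $\theta^*$. It continues with $\lceil(1-\alpha/2)T\rceil$ *waiting rounds* with loss $g/T$, and then with zero losses. During the waiting rounds, optimizer $j$ stays within $L\eta$ of the center of $U_j$.

Run the master on this sequence. Call $(t,j)$ covered if the master queries a point of $U_j$ in waiting round $t$. There are at least $(1-\alpha/2)KT$ pairs, and each call covers at most one. So some pair $(t^*,i)$ is uncovered with probability at least
$$
1-\frac{1-\alpha}{1-\alpha/2}\ge\frac\alpha2 .
$$
Call this event $\mathcal E$. It depends only on the master's random seed.

From now on we consider only optimizer $i$ and drop its index. The constants below depend on $i$. Since the family is finite, $c_0$, $c$ and $T_0$ can be chosen to work for every $i$.

**Step 2: constants.** Put $\gamma=\alpha/8$. Let $\Gamma$ be the closed route of Lemma 3.3, based at $(z,u)$, with a trivial turn appended. Put $p=M(z)$ and $b=\operatorname{adj}(\nabla M(z))u/q_z(u)$. Then $\langle u,b\rangle=1$ and $|b|\ge1$. Make the following choices in order.

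1. Apply Proposition 3.2 to $\Gamma$ with $\epsilon=1/(4|b|)$, obtaining $\rho$. Choose $s_0>0$ so that $2|b|s_0\le\rho$ and the closed ball $U$ of radius $2|b|s_0$ about $z$ lies in $\Omega$. Choose $\mu>0$ with $\nabla M\succeq\mu I$ on $U$.
2. Choose $\ell>0$ so that the points $z_\pm=\nabla\varphi(p\pm\ell u)$ satisfy $|z_\pm-z|\le s_0/2$.
3. Let $\Gamma_\pm$ be a route from $(z_\pm,u)$ that turns to a direction orthogonal to $z-z_\pm$, slides to $z$, and turns back to $u$. Let $\Lambda_0$ be the minimum of $1$ and the multipliers of $\Gamma_\pm$. Put $C_1=\max\{C_\Gamma,C_{\Gamma_+},C_{\Gamma_-}\}$ and $C_2=2L/\mu$.
4. Apply Proposition 3.2 to $\Gamma_\pm$ with $\epsilon=\Lambda_0/(4C_2)$, obtaining $\rho_\pm$. Choose $0<s_1\le s_0/2$ with $C_2s_1\le\min\{\rho_+,\rho_-,\gamma\ell/L\}$. Put $s_2=\Lambda_0s_1/2$ and $J=\lceil\log_2(s_0/s_2)\rceil$.

For a constant $C_3\ge1$, set $n=\lceil C_3(T/\beta)^{1/3}\rceil$ and $N=n^2$. Then $\omega/\eta=T/(\beta n^2)$, and
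$$
\kappa\to0,\qquad\eta n\to0,\qquad\eta\le\omega\le\eta n/C_3^3\ \text{ for large }T. \tag{B.9}
$$

Every route below will start with $|r|\le C_1\omega+L\eta n$. By Proposition 3.2(c), any $J+1$ such routes cost the optimizer at most $C(\eta n^2+n/C_3^3)$, where $C$ does not depend on $C_3$. Choose $C_3$ so that, for large $T$,
$$
\text{any } J+1\text{ routes cost the optimizer at most }\alpha\ell n/16. \tag{B.10}
$$
Finally, $\beta\eta n\le2C_3c_0^{2/3}$. Choose $c_0$ so that $(2C_1+L)\beta\eta n\le1$. This ensures the hypothesis $|r|+C_1\omega\le1/\beta$ of Proposition 3.2.

**Step 3: stretching and betting.** A *rod of size $s\le s_0$* is a continuous path of dual states $\theta$, indexed by a compact interval, such that:

* $|\theta-z|\le2|b|s$ and $|P_u(M(\theta)-p)|\le C_1\omega$ along the path;
* the coordinate $\langle u,\theta-z\rangle$ equals $s$ at one end and $-s$ at the other.

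A fixed list of smooth losses acts continuously on dual states.

*Claim 1. Under the losses of $\Gamma$, the image of a rod of size $s$ contains, as a subpath, a rod of size $s'=\min\{2s,s_0\}$.*

By Proposition 3.2(a), the state $z+\delta$ is mapped to $z\pm\Lambda\langle u,\delta\rangle b+e$, with $|e|\le s/2$. The coordinates of the two ends thus have opposite signs and absolute values at least $3s-s/2\ge s'$.

Choose a subinterval on which the coordinate crosses $[-s',s']$ without leaving it. On this subinterval, the distance to $z$ is at most
$$
|b|s'+(1+|b|)s/2\le2|b|s'.
$$
Proposition 3.2(b) gives the remaining condition, which proves Claim 1.

Write $y(x)=\langle u,x-p\rangle$. A *bet* draws fresh uniform signs $Z_t$ and plays
$$
f_t(x)=\tfrac12\Big[-Z_t\,y(x)+\psi\big((|y(x)|-(1+\gamma)\ell)_+\big)\Big]\in\mathcal F_\beta
$$
until the signs sum to $\sigma n$ for some $\sigma\in\{\pm1\}$. We call $\sigma$ the *outcome*. An *epoch* consists of a bet, the route $\Gamma_\sigma$, and $J$ copies of $\Gamma$.

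*Claim 2. For each $\sigma$, a rod of size $s_0$ has a subpath with the following properties. From any of its states, the optimizer's loss in any bet with outcome $\sigma$ and duration $\tau$ is at most*
$$
-(1-\gamma)\ell n/2+L\eta\tau/8. \tag{B.11}
$$
*The image of the subpath at the end of the epoch is the same for all bets with outcome $\sigma$, and it contains a rod of size $s_0$.*

Choose a subpath on which $\langle u,\theta-z_\sigma\rangle$ crosses $[-s_1,s_1]$ without leaving it. Put $\delta=\theta-z_\sigma$. Since $P_u(M(z_\sigma)-p)=0$,
$$
\mu|\delta|^2\le\langle\delta,M(\theta)-M(z_\sigma)\rangle\le(Ls_1+C_1\omega)|\delta| .
$$
For large $T$, every state $\theta+\lambda u$ with $|\lambda|\le\eta n/2$ is therefore within $C_2s_1$ of $z_\sigma$. The corresponding iterate satisfies $|y-\sigma\ell|\le\gamma\ell$, so the penalty term has zero value and zero gradient there.

By induction, each round of the bet adds $\eta Z_tu/2$ to the dual state. The bet ends at $\theta+\sigma\eta nu/2$, whatever the order of the signs.

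Let $\tilde\Phi(\theta)=\Phi(\theta)-\langle p,\theta\rangle$. Smoothness of $\Phi$ gives
$$
\tilde\Phi(\theta_{t+1})-\tilde\Phi(\theta_t)\le-\eta f_t(x_t)+L\eta^2/8 .
$$
Integrating $\nabla\tilde\Phi$ from $\theta$ to $\theta+\sigma\eta nu/2$ shows that the total increase of $\tilde\Phi$ is at least $(1-\gamma)\ell\eta n/2$. This proves (B.11).

The route $\Gamma_\sigma$ now starts with $|\delta|\le C_2s_1$ and $|r|\le C_1\omega+L\eta n$. Its error in Proposition 3.2(a) is at most $s_2/2$. The coordinates of the two ends of the image have opposite signs and absolute values at least
$$
\Lambda_0(s_1-\eta n/2)-s_2/2\ge s_2 .
$$
As in Claim 1, the image contains a rod of size $s_2$. Applying Claim 1 $J$ times proves Claim 2.

**Step 4: the loss sequence.** Let $\chi$ be a smooth function, supported in the interior of $U_i$, that equals $\langle u,x\rangle$ near the center. The Hessian of $g$ is positive definite. So there is $c_1>0$ such that $g-c_1\xi\chi$ is convex for all $\xi\in[-1,1]$.

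Follow the null sequence before round $t^*$. In round $t^*$, play $(g-c_1\xi\chi)/T$, which belongs to $\mathcal F_1$ for large $T$. Then use $O(\sqrt T)$ linear losses, independent of $\xi$, to translate the optimizer's state to
$$
z+c_1T^{-3/2}\xi u .
$$
By (B.9), this path in $\xi$ is a rod of size $c_1T^{-3/2}$. After $O(\log T)$ copies of $\Gamma$, its image contains a rod of size $s_0$. Now play $B=\lfloor c_2T/n^2\rfloor$ epochs, where $c_2$ is chosen in Step 6.

For every vector of outcomes $(\sigma_1,\dots,\sigma_B)$, Claim 2 produces nonempty nested intervals of values of $\xi$. Fix a point $\Xi(\sigma_1,\dots,\sigma_B)$ in the last interval. The adversary draws all signs before the game, independently of the master's seed, and sets $\xi=\Xi(\sigma_1,\dots,\sigma_B)$.

With this choice, (B.10) and (B.11) hold in every epoch. Every loss other than $f_{t^*}$ depends only on the signs used up to and including its own round.

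**Step 5: the master's loss.** For now, let the game run until all epochs finish, with the master playing $p$ after round $T$. The master's loss on routes is nonnegative. To bound its loss in bets, condition on its seed. The sums below are integrable by Lemma B.1(a).

On $\mathcal E$, all oracle answers in round $t^*$ coincide with those for the null sequence. Every later play is then a function of earlier signs only. So the master's expected loss in each bet is nonnegative.

Outside $\mathcal E$, each play is a function of earlier signs and of $(\sigma_1,\dots,\sigma_B)$. Given these, the current sign has mean $\sigma m_k$ as in Lemma B.1, because different bets are independent. Whatever the master plays, its conditional expected loss is at least
$$
-\tfrac12\big[(1+\gamma)\ell m_k+m_k^2/(2\beta)\big].
$$
By Lemma B.1(b), its expected loss in a bet is at least $-(1+\gamma)\ell n/2-1$.

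Recall that $\Pr(\mathcal E)\ge\alpha/2$. By (B.10) and (B.11), the expected excess over the optimizer in one epoch is at least
$$
\frac{\ell n}2\Big[(1-\gamma)-\Big(1-\frac\alpha2\Big)(1+\gamma)\Big]-1-\frac{L\eta n^2}8-\frac{\alpha\ell n}{16}.
$$
The bracket is at least $\alpha/4$, so for large $T$ this is at least $\alpha\ell n/32$.

Before the first epoch, the linear rounds change the excess by $O(\sqrt T)$. The waiting rounds, including round $t^*$, change it by $O(1)$. The initial routes reduce it by at most $O(n\log T)$. The total expected excess is therefore at least
$$
B\alpha\ell n/32-O(\sqrt T+n\log T)=\Omega(T/n)=\Omega(\beta^{1/3}T^{2/3}). \tag{B.12}
$$

**Step 6: the horizon.** The number of rounds outside bets is at most
$$
(1-\alpha/2)T+O(\sqrt T+n^2\log T)+CBn^2 .
$$
Since $n^2=O(T^{2/3})$, we can choose $c_2\le\alpha/64$ so that this is at most $(1-\alpha/4)T$ for large $T$. By Lemma B.1(a) and $x_+\le e^x$, the expected number of rounds beyond $T$ is at most
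$$
\mathbb E\Big(\sum_{j\le B}\tau_j-\frac{\alpha T}4\Big)_+\le8n^2\,2^Be^{-\alpha T/(32n^2)}=o(1).
$$
Truncate the sequence at $T$, or pad it with zero losses. A round contributes at most $D$ to the excess, so (B.12) changes by $o(1)$. Some fixed realization of the signs attains the resulting bound. Comparing with the best optimizer instead of optimizer $i$ can only increase the excess. ∎

### B.5 Proof of Theorem 3.6

For an index $i$ and a path $\zeta$, let the expert $(i,\zeta)$ propose $M_i(\zeta_t-\eta S_t)$. The master can compute this proposal from past gradients. All copies of Hedge below use the linear losses $\langle\nabla_t,\cdot\rangle$.

**A fixed radius $R\ge1$.** Let $k_*=\lceil\log_2\sqrt T\rceil$. For $k=0,\dots,k_*$, take a $2^{-k}$-net $\mathcal N_k\subset\mathcal P_R$ with $\ln|\mathcal N_k|\le C_dR2^k$. Make each element of $\mathcal N_{k+1}$ a child of a nearest element of $\mathcal N_k$, and delete the nodes that have no descendant at level $k_*$.

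Take one copy of this forest for each $i$, and join all level-zero nodes to a common root. A leaf makes the proposal of its expert. Every other node proposes the Hedge average of its children's proposals.

The leaves below a level-$k$ node are within $2^{2-k}$ of one another. The losses of that node's children therefore lie in an interval of length $2^{2-k}L$.

Given $(i,\zeta)$ with $\zeta\in\mathcal P_R$, sum Theorem 2.1 along the branch to a leaf within $2^{-k_*}$ of $\zeta$. The root's linear loss exceeds that of $(i,\zeta)$ by at most
$$
D\sqrt{T(\ln K+C_dR)}+\sum_{k<k_*}2^{2-k}L\sqrt{TC_dR2^{k}}+L\sqrt T\le C\sqrt{TR}.
$$

**All radii.** Build such a tree for each $R=2^j$, $0\le j\le k_*+1$. Combine the trees by a chain of two-expert Hedges, in which the $j$-th link averages tree $j$ with the rest of the chain. The master plays the output of the first link.

Reaching tree $j$ costs at most $(j+1)D\sqrt T=O(\sqrt{T2^j})$. Hence, for all $i$, all $R\le2\sqrt T$ and all $\zeta\in\mathcal P_R$,
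$$
\sum_t\langle\nabla_t,w_t-M_i(\zeta_t-\eta S_t)\rangle\le C\sqrt{T(1+R)}. \tag{B.13}
$$

**The standalone run.** Let $\theta_t^i$ be the standalone dual state of optimizer $i$, and put $\zeta_t=\theta_t^i+\eta S_t$. Then $x_t^i=M_i(\zeta_t-\eta S_t)$ and $\zeta_{t+1}-\zeta_t=\eta(\nabla_t-\nabla f_t(x_t^i))$. So $\zeta\in\mathcal P_R$ for
$$
R^2=\sum_t|\nabla_t-\nabla f_t(x_t^i)|^2\le4T .
$$
By (A.1) and (B.13),
$$
\sum_t\big(f_t(w_t)-f_t(x_t^i)\big)\le C\sqrt{T(1+R)}-\frac{R^2}{2\beta}.
$$
The right side is $O(T^{3/4})$ because $R\le2\sqrt T$. Maximizing over all $R\ge0$ shows that it is also $O(\sqrt T+\beta^{1/3}T^{2/3})$. ∎

### B.6 Proof of Proposition 3.8

The master keeps points $y_t^i$, starting from $y_1^i=x_1^i$, and plays their Hedge average $w_t$. It queries $w_t$ with probability $1/2$ and each $y_t^i$ with probability $1/(2K)$.

Let $\hat g_t$ and $\hat g_t^i$ be the importance-weighted estimates of $\nabla_t$ and $\nabla f_t(y_t^i)$. They are conditionally unbiased, with second moments at most $2$ and $2K$, and $|\hat g_t|\le2$. Hedge receives the losses $\langle\hat g_t,y_t^i\rangle$, and the points are updated by
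$$
y_{t+1}^i=\Pi^{H_i}\Big(y_t^i-\eta H_i^{-1}\big(\hat g_t^i+\sqrt K\,\hat g_t\big)\Big).
$$

The standalone iterates are deterministic. Put $e_t=y_t^i-x_t^i$. Nonexpansiveness of the projection gives
$$
\mathbb E_t|e_{t+1}|_{H_i}^2\le|e_t|_{H_i}^2-2\eta\langle\nabla f_t(y_t^i)-\nabla f_t(x_t^i),e_t\rangle-2\eta\sqrt K\langle\nabla_t,e_t\rangle+15KL\eta^2 .
$$
The first inner product is nonnegative by convexity. Summing from $e_1=0$ yields
$$
\mathbb E\sum_t\langle\nabla_t,y_t^i-x_t^i\rangle\le8L\sqrt{KT}.
$$
Theorem 2.1 and unbiasedness give
$$
\mathbb E\sum_t\langle\nabla_t,w_t-y_t^i\rangle\le D\sqrt{2T\ln K}.
$$
Adding these two bounds and using convexity completes the proof. ∎

## C Domain Specific Examples

**The simplex.** Let $\mathcal D$ be the probability simplex with at least three coordinates. Consider positive multiples of the quadratic, negative entropy and hypentropy regularizers,
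$$
\tfrac12|x|^2,\qquad\sum_jx_j\ln x_j,\qquad\sum_j\Big(x_j\operatorname{arsinh}(x_j/\nu)-\sqrt{x_j^2+\nu^2}\Big)\quad(\nu>0).
$$
Take any finite family of these in which no two members differ by a constant on $\mathcal D$. Assumptions 1 and 2 hold, since the domain is a polytope and the regularizers are continuous, strongly convex and smooth in the interior.

All members are real analytic in the interior and, by symmetry, are minimized at the barycenter. So the maps $M_i$ are analytic near $0$. If $M_i=M_j$ near $0$, then $\varphi_i-\varphi_j$ is constant near the barycenter, and hence everywhere. Each pair of distinct members therefore agrees only on a null set near $0$. Almost every small $\theta^*$ satisfies Assumption 3.

**The Euclidean ball.** The same argument applies to quadratic and hypentropy regularizers on the unit ball in dimension $d\ge2$. They are minimized at the origin. They extend smoothly across the boundary, so none is hemispherical.

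In particular, consider exponentiated gradient and lazy gradient descent with three experts. With two oracle calls per round, a master matches the better of them to within $O(\sqrt T)$. With $1.99$ calls per round on average, the optimal excess is $\Theta(T^{3/4})$ for Lipschitz losses and $\Theta(T^{2/3})$ for 1-smooth losses.
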